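# Characterizing the Clustering Objectives for Which Stability Implies a Unique Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability under resampling is a standard tool for validating a clustering. A basic conjecture in its theory is that a risk-minimizing algorithm is asymptotically stable exactly when the population has a unique optimal clustering. This was proved in 2007 for $K$-means on finitely supported distributions, and has remained open for other center-based objectives. We determine the objectives for which that theorem holds. Suppose a point at distance $r$ from its center pays $\varphi(r)$, where $\varphi$ is convex, increasing and twice continuously differentiable for $r>0$. For every dimension $d\ge2$ and every $K\ge3$, the equivalence holds if and only if $\varphi''$ never vanishes. It thus holds for all powers $r^z$ with $z>1$, and it fails for $K$-medians, already on ten points in the plane. For $K$-medians we give the exact criterion that replaces uniqueness. We also give sufficient conditions for the equivalence when the support is infinite.

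## 1 Introduction

Deciding whether a clustering can be trusted is a recurring problem in statistics, machine learning and computational biology. A widely used answer is to cluster several resamples of the data and to accept the result, or the number of clusters, when the outputs agree (Ben-Hur et al., 2002; Dudoit and Fridlyand, 2002; Lange et al., 2004). The procedure needs no ground truth, and it is applied with many different objectives. It is therefore important to know what agreement says about the population.

We study algorithms that place $K$ centers so as to minimize the average cost of the distance to the nearest center. Squared distance gives $K$-means. Plain distance gives $K$-medians, which, like Huber's cost, is often preferred for its robustness.

The theory of this question was set out by Ben-David, von Luxburg and Pál (2006). They showed that a risk-minimizing algorithm is stable when the population risk has a unique minimizer, and unstable when a symmetry of the distribution exchanges several minimizers. They left open whether several minimizers force instability without any symmetry. We call the affirmative answer the *instability conjecture*. Ben-David, Pál and Simon (2007) proved it for $K$-means on finitely supported distributions, by expanding the cost of a partition as a function of the point masses. Their calculation relies on the explicit formula for the mean.

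Related work has treated the replacement of a small part of the sample (Rakhlin and Caponnetto, 2006), the rescaled instability around a unique optimum (Ben-David and von Luxburg, 2008; Shamir and Tishby, 2010), and the effect of initialization (Bubeck et al., 2012); see von Luxburg (2010) for a survey. To our knowledge, the conjecture has not been decided for any cost other than the square, even with finite support.

We show that for finite supports the answer is governed by the curvature of the cost. The conjecture holds if the curvature is positive at every distance, and fails if it vanishes at a single distance. For $K$-medians we characterize the stable finitely supported distributions. Our argument needs no formula for the centers, so it also gives results for infinite supports.

The mechanism is as follows. Sampling noise of order $n^{-1/2}$ separates two optimal solutions unless every point pays the same under both. In that case the winner is the solution that gains more from refitting its centers. Rescaling the masses of whole clusters of one solution leaves its centers in place, but some such rescaling always unbalances the centers of its rival. When both gains are of order $1/n$, each solution therefore loses with positive probability. Without curvature, one solution can gain much more than $1/n$ and win almost every time.

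Section 2 defines the model and Section 3 constructs the distribution behind our negative results. The main theorems and examples are in Section 4, and Section 5 discusses their scope. Proofs are collected in the Appendix.

## 2 The center-based clustering model

### 2.1 The model

Let $P$ be a distribution on $\mathbb R^d$, and let $P_n$ be the empirical distribution of $n$ independent draws. We write $Pf=\int f\,dP$, and all norms are Euclidean. For a tuple of centers $Z=(z_1,\dots,z_K)$, define
$$\ell_Z(x)=\min_j\varphi(\|x-z_j\|),\qquad L(Z)=P\ell_Z,\qquad L_n(Z)=P_n\ell_Z .$$
The tuple $Z$ *induces* a partition $(A_1,\dots,A_K)$ if $z_j$ is a nearest center for every $x\in A_j$. A tuple is *optimal* if it minimizes $L$. An *optimal clustering* is a partition induced by an optimal tuple, taken up to labels and $P$-null sets. We assume throughout:

* **A1.** The support $S$ of $P$ is compact and has more than $K$ points.
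* **A2.** The cost $\varphi:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $\varphi(0)=0$.
* **A3.** For every optimal tuple, $P$-almost every point has a unique nearest center.

Condition A3 excludes multiplicity that is only a matter of convention. For example, put masses $2/5,1/5,2/5$ at $-1,0,1$. The $2$-medians centers are $\pm1$, and a rule that always sends $0$ to the left is stable although two partitions are optimal. Condition A3 is automatic if hyperplanes have mass zero. It is also automatic if $\varphi$ is continuously differentiable with $\varphi'(0)=0$ (Section 6.1), as for $K$-means.

### 2.2 Stability

An *empirical risk minimizer* (ERM) is a measurable, possibly randomized, rule that returns a minimizer $\hat Z_n$ of $L_n$ and a partition $\hat\Pi_n$ induced by it. Following Ben-David et al. (2006), let $D(\Pi,\Pi')$ be the probability that two independent draws from $P$ share a cluster in exactly one of $\Pi$ and $\Pi'$. For two independent runs on independent samples, put
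$$\mathrm{Inst}_n=\mathbb E\,D(\hat\Pi_n,\hat\Pi_n').$$
The ERM is *stable* if $\mathrm{Inst}_n\to0$, and *unstable* if $\liminf_n\mathrm{Inst}_n>0$. A unique optimal clustering makes every ERM stable, so only the converse is at issue.

For an optimal clustering $\Pi$, its set of *loss profiles* is
$$\mathcal F(\Pi)=\{\ell_Z|_S:\ Z\text{ is optimal and induces }\Pi\}.$$

## 3 A ten-point distribution with two optimal clusterings

We start from the regular hexagon of side $2$, with vertices
$$U_1=(-1,\sqrt3),\quad U_2=(1,\sqrt3),\quad U_3=(2,0),\quad U_{i+3}=-U_i,$$
where indices are taken modulo $6$. For small $\varepsilon>0$, the construction has three steps.

1. Put $\lambda_1=\lambda_2=1$ and $\lambda_3=\dots=\lambda_6=1-\varepsilon$. Let
$$V_1=\big(-1,\sqrt{3-3\varepsilon^2}\big),\quad V_2=\big(1,\sqrt{3-3\varepsilon^2}\big),\quad V_i=(1-\varepsilon)U_i\quad(3\le i\le6).$$
Then $\|V_i-V_{i+1}\|=\lambda_i+\lambda_{i+1}$ for all $i$. Let $q_i$ be the point of the side $[V_i,V_{i+1}]$ at distance $\lambda_i$ from $V_i$.

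2. For $i=1,2$, let the group $\Gamma_i$ be the single point $V_i$, with weight $1$.

3. For $3\le i\le6$, let $\theta_i$ be the interior angle at $V_i$ and $\nu_i$ its inward unit bisector. Let $\Gamma_i$ consist of the two points $V_i+t_i^{\pm}\nu_i$, where $t_i^-<0<t_i^+$ solve
$$t^2-2t\lambda_i\cos(\theta_i/2)+\lambda_i^2=1. \tag{3.1}$$
Give them positive weights with sum $1/\lambda_i$ and barycenter $V_i$.

Let $P_\varepsilon$ be the distribution obtained by normalizing these ten weights $w_x$. By the law of cosines, each point of $\Gamma_i$ is at distance exactly $1$ from both $q_{i-1}$ and $q_i$. Moreover,
$$\sum_{x\in\Gamma_i\cup\Gamma_{i+1}}w_x(x-q_i)=\frac{V_i-q_i}{\lambda_i}+\frac{V_{i+1}-q_i}{\lambda_{i+1}}=0, \tag{3.2}$$
so $q_i$ is a geometric median of $\Gamma_i\cup\Gamma_{i+1}$. Define
$$\Pi_1=\{\Gamma_1\cup\Gamma_2,\ \Gamma_3\cup\Gamma_4,\ \Gamma_5\cup\Gamma_6\},\qquad \Pi_2=\{\Gamma_2\cup\Gamma_3,\ \Gamma_4\cup\Gamma_5,\ \Gamma_6\cup\Gamma_1\}.$$

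**Theorem 3.1.** *Let $\varepsilon>0$ be sufficiently small, and view the plane as a subspace of $\mathbb R^d$. Every triple $Z$ satisfies $\int\operatorname{dist}(x,Z)\,dP_\varepsilon\ge1$. Equality holds for $(q_1,q_3,q_5)$ and $(q_2,q_4,q_6)$, which induce $\Pi_1$ and $\Pi_2$ respectively. Every triple attaining equality induces $\Pi_1$ or $\Pi_2$, without ties on the support.*

The cluster $\Gamma_1\cup\Gamma_2$ of $\Pi_1$ is collinear, and no cluster of $\Pi_2$ is. This difference decides the competition between them.

## 4 Asymptotic stability

### 4.1 Main result

**Theorem 4.1 (Main theorem).**

*(i) Suppose $\varphi$ is $C^2$ on $(0,\infty)$, with $\varphi''>0$ there. For all $d$ and $K$, if $P$ is finitely supported and has more than one optimal clustering, then every ERM is unstable.*

*(ii) Suppose $\varphi$ is $C^2$ near some $r_0>0$ and $\varphi''(r_0)=0$. For all $d\ge2$ and $K\ge3$, there is a distribution on $K+7$ points that satisfies A1 and A3, has exactly two optimal clusterings, and makes every ERM stable.*

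For costs that are $C^2$ on $(0,\infty)$, the two cases are exhaustive. The $K$-medians cost falls under (ii), and the next theorem says what stability means for it.

**Theorem 4.2.** *Let $\varphi(r)=r$ and let $P$ be finitely supported. If some optimal clustering $\Pi$ satisfies $\mathcal F(\Pi')\subsetneq\mathcal F(\Pi)$ for every other optimal clustering $\Pi'$, then every ERM returns $\Pi$ with probability tending to one. Otherwise every ERM is unstable.*

For supports that need not be finite, we consider three conditions.

* **B1.** $d=1$.
* **B2.** Every hyperplane has $P$-mass zero.
* **B3.** The cost is $C^2$ on $(0,\infty)$, and for each optimal $C$ there is $\kappa>0$ such that $L(Z)-L(C)\ge\kappa\|Z-C\|^2$ for all $Z$ near $C$.

**Theorem 4.3.** *Assume one of B1, B2 and B3. If $P$ has more than one optimal clustering, then every ERM is unstable.*

Remark: For $K$-means, B3 follows from the positive definite Hessian condition of Pollard (1982), imposed at each optimum. It also follows from the margin condition of Levrard (2015).

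### 4.2 Examples: checking the conditions

The cost $r^z$ with $z>1$ has $\varphi''>0$ and $\varphi'(0)=0$. Thus A3 is automatic, and stability is equivalent to uniqueness for finitely supported distributions. The case $z=2$ is the theorem of Ben-David et al. (2007). The same conclusion holds for the robust costs $\sqrt{1+r^2}-1$ and $\log\cosh r$. It fails for Huber's cost, which is linear beyond a threshold.

For $K$-medians on $P_\varepsilon$, the set $\mathcal F(\Pi_2)$ contains only the constant function $1$. The set $\mathcal F(\Pi_1)$ is a segment with this function as its midpoint, since $q_1$ can slide between $V_1$ and $V_2$. By Theorem 4.2, every ERM settles on $\Pi_1$.

A small change of weights makes this stable answer wrong over an arbitrarily long range of sample sizes.

**Corollary 4.4.** *Let $\varphi$ be as in Theorem 4.1(ii), let $K=3$, and let $\gamma>0$. There is $n_0$ with the following property. For every $N$, some distribution on ten points in the plane has the unique optimal clustering $\Pi_2$, and yet for each $n\in[n_0,N]$ every ERM returns $\Pi_1$ with probability at least $1-\gamma$.*

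## 5 Discussion

Stability is commonly read as evidence that the optimal clustering is unique. For discrete data, this reading is justified for every cost with positive curvature. It can fail for $K$-medians and for Huber's cost, where an ERM can consistently prefer one of two equally good clusterings because that one adapts more freely to sampling noise.

Several cases remain outside our results. The construction needs three centers, so we do not classify the costs for $K=2$, although Theorems 4.1(i), 4.2 and 4.3 apply there. We assume bounded support, and we do not characterize infinitely supported distributions that violate all of B1–B3. Finally, like the conjecture itself, our results concern global minimizers rather than local search.

## 6 Appendix

### 6.1 Preliminaries

Write $\rho(x,z)=\varphi(\|x-z\|)$, and let $\nabla\rho$ denote its gradient in $z$. Put $H=\operatorname{conv}S$, $L^*=\min L$ and $\mathbb G_n=\sqrt n(P_n-P)$. "With high probability" means with probability tending to one. The letter $M$ denotes constants that do not depend on $n$.

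Consider a minimizer of $L$, or of $L_n$ once the sample has $K$ distinct points. Each center is strictly nearest on a set of positive mass, since otherwise it could be moved to a support point with positive loss. Each center lies in $H$, since otherwise projection onto $H$ would bring it closer to all of $S$. Each center also minimizes the cost of its cluster, in any induced partition.

By the uniform law of large numbers on $H^K$, the distance from $\hat Z_n$ to the compact set of optimal tuples tends to zero in probability, as in Pollard (1981). By A3 and dominated convergence,
$$Z_k\to Z\text{ with }Z\text{ optimal}\quad\Longrightarrow\quad D(\Pi^k,\Pi)\to0, \tag{6.1}$$
for any partitions $\Pi^k$ and $\Pi$ induced by $Z_k$ and $Z$.

For a partition $\Pi=(A_j)$, let $R(\Pi)=\sum_j\min_z\int_{A_j}\rho(x,z)\,dP$, and define $R_n$ likewise from $P_n$. When $S$ is finite, the minimizers of $R$ are exactly the optimal clusterings. With high probability the sample then contains all of $S$, and $\hat\Pi_n$ is an optimal clustering that minimizes $R_n$.

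**Lemma 6.1.** *Let $a\ne b$, and let $B\subset S$ be a set of positive mass on which $\|x-a\|=\|x-b\|$. If $\varphi$ is differentiable at these distances, then $\int_B\nabla\rho(x,a)\,dP\ne0$.*

*Proof.* On $B$ we have $\langle a-x,b-a\rangle=-\|b-a\|^2/2$, and $\nabla\rho(x,a)$ is a positive multiple of $a-x$. ∎

This gives A3 when $\varphi$ is $C^1$ with $\varphi'(0)=0$, since $\rho(x,\cdot)$ is then $C^1$ everywhere. A set $B$ of positive mass tied between centers $a$ and $b$ could be assigned to either. The cost of the cluster of $a$ would then have zero gradient at $a$ both with and without $B$, contradicting the lemma.

We use three standard facts from van der Vaart (1998). Let $\{m_\theta\}$ be bounded measurable functions on $S$, indexed by a bounded subset of a Euclidean space and Lipschitz in $\theta$ uniformly in $x$.

* **E1.** If $\theta_n-\theta_n'=o_P(1)$, then $\mathbb G_n(m_{\theta_n}-m_{\theta'_n})=o_P(1)$ (Theorem 19.5 and Example 19.7).
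* **E2.** $\mathbb E\sup_{\|\theta-\theta_0\|\le t}|\mathbb G_n(m_\theta-m_{\theta_0})|\le Mt$ (Corollary 19.35; see the proof of Corollary 5.53).
* **E3.** If $\theta_0$ is an interior point and $m_\theta(x)-m_{\theta_0}(x)=o(\|\theta-\theta_0\|)$ for almost every $x$, then $\sqrt n\,\mathbb G_n(m_{\theta_n}-m_{\theta_0})=o_P(1)$ whenever $\theta_n-\theta_0=O_P(n^{-1/2})$ (Lemma 19.31).

### 6.2 Proof of optimality

*Proof of Theorem 3.1.* Minimizing centers lie in the convex hull of the support, so we may work in a bounded part of the plane. Put
$$W_\varepsilon(Z)=\sum_xw_x\operatorname{dist}(x,Z),\qquad W_0(Z)=\sum_{i=1}^6\operatorname{dist}(U_i,Z).$$

**Claim 1.** *The minimum of $W_0$ is $6$. Every minimizer splits the vertices into three runs of at most three consecutive vertices. The center of a run of length one, two or three is, respectively, its vertex, a point of its side, or its middle vertex.*

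We show that the sum of the distances from any point to $s$ vertices is at least $2(s-1)$, with equality only in the listed cases. This is clear for $s\le2$.

For three consecutive vertices, the unit vectors from the middle one to the other two sum to a unit vector. The middle vertex is therefore a median, with cost $4$. It is the only median because the vertices are not collinear. For any other three vertices, the sum is at least half the perimeter, hence at least $1+2\sqrt3>4$.

For $4\le s\le6$, list the chosen vertices cyclically. Two that are two places apart in this list are at distance at least $2\sqrt3$. Summing these $s$ triangle inequalities bounds the cost below by $\sqrt3\,s>2(s-1)$. Adding over at most three nonempty clusters proves the claim.

We next expand in $\varepsilon$. For $i\ge3$ we have $\cos(\theta_i/2)=\frac12+O(\varepsilon)$ and $\nu_i=-U_i/2+O(\varepsilon)$. Equation (3.1) then gives $t_i^+=1+O(\varepsilon)$ and $t_i^-=-2\varepsilon+O(\varepsilon^2)$. So $\Gamma_i$ consists of

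* a point $U_i+O(\varepsilon^2)$ of weight $1-\varepsilon+O(\varepsilon^2)$, and
* a point $U_i/2+O(\varepsilon)$ of weight $2\varepsilon+O(\varepsilon^2)$.

Also $V_i=U_i+O(\varepsilon^2)$ for $i=1,2$. Hence, uniformly over bounded $Z$,
$$W_\varepsilon(Z)=W_0(Z)+\varepsilon\Delta(Z)+O(\varepsilon^2),\qquad \Delta(Z)=\sum_{i=3}^6\big[2\operatorname{dist}(U_i/2,Z)-\operatorname{dist}(U_i,Z)\big].$$

By (3.2), the least cost of each of $\Pi_1$ and $\Pi_2$ equals the total weight
$$\omega=2+\frac4{1-\varepsilon}=6+4\varepsilon+O(\varepsilon^2).$$
Thus $\min W_\varepsilon\le\omega$. Since $W_0\ge6$, every limit $Z_0$ of minimizers of $W_\varepsilon$ as $\varepsilon\to0$ satisfies $W_0(Z_0)=6$ and $\Delta(Z_0)\le4$.

By Claim 1, the center of $Z_0$ serving $U_i$ lies on a side incident to $U_i$, at some distance $s_i\in[0,2]$ from it. Its distance from $U_i/2$ is $\sqrt{1-s_i+s_i^2}\le\sqrt3$. The other centers lie on the remaining four sides, which are at distance at least $2$ from $U_i$ and at least $\sqrt3$ from $U_i/2$. Therefore
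$$\Delta(Z_0)=\sum_{i=3}^6\Big(2\sqrt{1-s_i+s_i^2}-s_i\Big).$$
Since $4(1-s+s^2)-(1+s)^2=3(s-1)^2$, each term is at least $1$, with equality only at $s_i=1$. So each of $U_3,\dots,U_6$ belongs to a run of length two, centered at its midpoint. This leaves two possibilities:

* $Z_0$ consists of the midpoints of $U_2U_3$, $U_4U_5$ and $U_6U_1$;
* $Z_0$ consists of the midpoints of $U_3U_4$ and $U_5U_6$, and a point of $U_1U_2$.

In both cases, each of the ten limiting support points is strictly closer to its own center than to the others. The distances are $1$ against at least $\sqrt3$, except for $U_1$ and $U_2$ in the second case, where they are at most $2$ against at least $\sqrt7$.

By compactness, for small $\varepsilon$ every minimizer of $W_\varepsilon$ induces $\Pi_1$ or $\Pi_2$ without ties. Hence $\min W_\varepsilon=\omega$. Assigning the clusters of $\Pi_1$ to $q_1,q_3,q_5$, or those of $\Pi_2$ to $q_2,q_4,q_6$, costs exactly $\omega$. These triples are therefore optimal and induce those partitions. ∎

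### 6.3 Proof of instability

**Proof outline:** We first show that a stable ERM converges to a clustering whose loss profiles include those of all its rivals (Lemma 6.2). This step follows the usual first-order analysis of stochastic programs (Shapiro, 1991). As in Ben-David et al. (2007), the remaining case needs a higher-order comparison. We make it by reweighting whole clusters (Lemmas 6.3 and 6.4).

For an optimal clustering $\Pi=(A_j)$, let
$$\mathcal C(\Pi)=\prod_j\arg\min_z\int_{A_j}\rho(x,z)\,dP .$$
This set is compact and convex. Up to labels, it is the set of optimal tuples inducing $\Pi$, and its members satisfy $\ell_Z=\rho(\cdot,z_j)$ almost surely on $A_j$. For $Z,Z'\in\mathcal C(\Pi)$ and $t\in[0,1]$, convexity gives
$$\ell_{tZ+(1-t)Z'}\le t\ell_Z+(1-t)\ell_{Z'}\quad\text{almost surely}.$$
Both sides have mean $L^*$, so they are equal. Thus $\mathcal F(\Pi)$ is an affine image of $\mathcal C(\Pi)$, and it is a finite-dimensional compact convex subset of $L^2(P)$.

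**Lemma 6.2.** *Suppose $\liminf_n\mathrm{Inst}_n=0$. There are an optimal clustering $\Pi$ and a subsequence along which, after relabeling the centers,*
$$D(\hat\Pi_n,\Pi)\to0\quad\text{and}\quad\operatorname{dist}(\hat Z_n,\mathcal C(\Pi))\to0$$
*in probability. Moreover, $\mathcal F(\Pi')\subset\mathcal F(\Pi)$ for every optimal clustering $\Pi'$.*

*Proof.* Pass to a subsequence with $\mathrm{Inst}_n\to0$. By Fubini's theorem there are nonrandom partitions $\Pi^n$ with $\mathbb ED(\hat\Pi_n,\Pi^n)\to0$. By (6.1), the set of optimal clusterings is $D$-compact and $\hat\Pi_n$ approaches it in probability. Along a further subsequence, $\Pi^n$ therefore converges to an optimal clustering $\Pi$. This gives the first limit, and the second follows from (6.1) and compactness.

Let $C'$ be any optimal tuple, and let $C_n$ be the projection of $\hat Z_n$ onto $\mathcal C(\Pi)$. Using $L(\hat Z_n)\ge L(C')$, and then E1 to replace $\hat Z_n$ by $C_n$, we get
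$$0\le\sqrt n\big(L_n(C')-L_n(\hat Z_n)\big)\le\mathbb G_n(\ell_{C'}-\ell_{\hat Z_n})\le\max_{f\in\mathcal F(\Pi)}\mathbb G_n(\ell_{C'}-f)+o_P(1).$$
The functions $\ell_{C'}-f$ have mean zero and span a finite-dimensional subspace $E$ of $L^2(P)$. On $E$, the functional $\mathbb G_n$ converges in law to $\langle\xi,\cdot\rangle$, where $\xi$ is a standard Gaussian vector in $E$. Hence $\max_f\langle\xi,\ell_{C'}-f\rangle\ge0$ almost surely. If $\ell_{C'}\notin\mathcal F(\Pi)$, strict separation would make this maximum negative on a nonempty open set of $\xi$, a contradiction. ∎

Call optimal tuples $C,C'$ *twins* if $\ell_C=\ell_{C'}$ on $S$ and they induce different clusterings $(A_j)$ and $(A'_l)$. By Lemma 6.2, every rival of the limiting clustering yields twins with $C\in\mathcal C(\Pi)$. A center is *shared* if it occurs in both tuples. Let $J$ and $J'$ index the unshared centers of $C$ and $C'$. Since $\operatorname{dist}(x,C)=\operatorname{dist}(x,C')$ on $S$, twins have the following properties.

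* **T1.** Every center that lies in $S$ is shared.
* **T2.** By A3, a shared center has the same cluster in both clusterings, up to a null set. Hence $\bigcup_{j\in J}A_j=\bigcup_{l\in J'}A'_l$ almost surely. This set has positive mass, because the clusterings differ.
* **T3.** For $j\in J$ and $l\in J'$, the set $A_j\cap A'_l\cap S$ lies in the hyperplane bisecting the distinct points $c_j$ and $c'_l$.

When $\varphi$ is $C^2$ on $(0,\infty)$, define the bounded functions
$$g_j(x)=\mathbf 1\{x\in A_j,\,x\ne c_j\}\nabla\rho(x,c_j),\qquad\chi_j(x)=\mathbf 1\{x=c_j\},$$
$$\psi=(g_j,\chi_j)_{j\le K},\qquad\psi'=\big(\mathbf 1_{A'_l}\nabla\rho(\cdot,c'_l)\big)_{l\in J'}.$$
By T1, unshared centers are at positive distance from $S$. The costs of their clusters are smooth and stationary there, so $Pg_j=0$ for $j\in J$ and $P\psi'=0$.

**Lemma 6.3.** *Let $C,C'$ be twins, and let $\varphi$ be $C^2$ on $(0,\infty)$.*

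*(a) There is $\Lambda>0$ such that, with high probability, moving the unshared centers of $C'$ lowers $\sum_{l\in J'}\int_{A'_l}\rho(x,c'_l)\,dP_n$ by at least $\|\mathbb G_n\psi'\|^2/(2\Lambda n)$.*

*(b) There is no constant $M$ for which $\|\mathbb G_n\psi'\|^2\le M\|\mathbb G_n\psi\|^2+o_P(1)$ holds along a subsequence.*

*Proof.* (a) On small balls around the unshared centers, the Hessian of $\rho(x,\cdot)$ is bounded by some $\Lambda$, uniformly in $x\in S$. Move these centers by $-P_n\psi'/\Lambda$. This step tends to zero in probability, and Taylor's theorem gives a decrease of at least $\|P_n\psi'\|^2/(2\Lambda)$.

(b) Suppose the inequality holds. Let $\Sigma$ be the covariance matrix of $(\psi,\psi')$. By the central limit theorem, $\|v'\|^2\le M\|v\|^2$ for every $(v,v')$ in the support of $N(0,\Sigma)$, which is the range of $\Sigma$. If $f$ is bounded and $Pf=0$, then $(P(f\psi),P(f\psi'))$ is orthogonal to $\ker\Sigma$, so it lies in this range. Consequently
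$$Pf=0\ \text{ and }\ P(f\psi)=0\quad\Longrightarrow\quad P(f\psi')=0. \tag{6.2}$$

For $i,j\in J$, take
$$f=\frac{\mathbf 1_{A_i}}{P(A_i)}-\frac{\mathbf 1_{A_j}}{P(A_j)}.$$
Then $Pf=0$. We have $P(fg_k)=0$ for all $k$, because $g_k$ vanishes off $A_k$ and $Pg_i=Pg_j=0$. We also have $P(f\chi_k)=0$, because a center with positive mass is shared and lies in its own cluster.

By (6.2), the conditional mean $\mathbb E[\psi'\mid A_j]$ is the same for all $j\in J$. By T2, $\psi'$ vanishes almost surely off the union of these clusters. Since $P\psi'=0$, the common value is zero. In other words,
$$\int_{A_j\cap A'_l}\nabla\rho(x,c'_l)\,dP=0\qquad\text{for all }j\in J,\ l\in J'.$$
One of these intersections has positive mass by T2. Property T3 and Lemma 6.1 now give a contradiction. ∎

For finite $S$ we need one more estimate. If $c\notin S$ and $\varphi$ is $C^2$ near the distances involved, the cost $F(z)=\int_A\rho(x,z)\,dP$ of a cluster has Hessian
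$$\nabla^2F(c)=\int_A\Big[\varphi''(r)\,uu^T+\frac{\varphi'(r)}r(I-uu^T)\Big]dP,\qquad r=\|x-c\|,\quad u=\frac{x-c}r. \tag{6.3}$$
It is positive definite if $\varphi''>0$, or if $A\cap S$ is not collinear. Suppose it is positive definite and $c$ minimizes $F$. With high probability, the empirical version $F_n$ is then uniformly strongly convex on a fixed ball around $c$. Since $F_n$ is convex and $\nabla F_n(c)=O_P(n^{-1/2})$, its global minimum is attained in that ball. Hence, with high probability,
$$F_n(c)-\min F_n\le M\|\nabla F_n(c)\|^2. \tag{6.4}$$

**Lemma 6.4.** *Let $S$ be finite and let $\varphi$ be $C^2$ on $(0,\infty)$. Let $C,C'$ be twins inducing $\Pi,\Pi'$. If (6.3) is positive definite at every unshared center of $C$, then $\mathbb P(\hat\Pi_n=\Pi)$ does not tend to one along any subsequence.*

*Proof.* The shared clusters cancel in $R_n(\Pi)-R_n(\Pi')$. The unshared clusters have the same total empirical cost at $C$ as at $C'$. By (6.4), refitting those of $\Pi$ gains at most $M\|\mathbb G_n\psi\|^2/n$. By Lemma 6.3(a), refitting those of $\Pi'$ gains at least $\|\mathbb G_n\psi'\|^2/(2\Lambda n)$. If $R_n(\Pi)\le R_n(\Pi')$ held with high probability along a subsequence, Lemma 6.3(b) would be contradicted. ∎

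*Proof of Theorem 4.1(i).* Suppose $\liminf_n\mathrm{Inst}_n=0$. Since $S$ is finite, Lemma 6.2 gives a subsequence with $\mathbb P(\hat\Pi_n=\Pi)\to1$. It also gives twins $C,C'$ with $C$ inducing $\Pi$. As $\varphi''>0$, Lemma 6.4 applies, and we have a contradiction. ∎

*Proof of Theorem 4.3.* Suppose $\liminf_n\mathrm{Inst}_n=0$. Take the subsequence and the twins $C,C'$ given by Lemma 6.2.

Under B1, let $a$ be the smallest point in the support of $P$ restricted to the union in T2. Every unshared center minimizes the cost of its cluster, so it is at least $a$. Almost everywhere on that union,
$$\min_{j\in J}|x-c_j|=\min_{l\in J'}|x-c'_l|.$$
By continuity this holds at $x=a$. The leftmost unshared centers of $C$ and $C'$ then coincide, which is impossible.

Under B2, properties T2 and T3 are incompatible.

Under B3, the convex set $\mathcal C(\Pi)$ is the single point $C$, so $h_n=\hat Z_n-C\to0$ in probability. Since $L_n(\hat Z_n)\le L_n(C)$, with high probability
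$$\kappa\|h_n\|^2\le L(\hat Z_n)-L(C)\le n^{-1/2}\,|\mathbb G_n(\ell_{C+h_n}-\ell_C)|.$$
By E2 and Markov's inequality, the probability that this holds with $2^s<\sqrt n\|h_n\|\le2^{s+1}$ is at most $M2^{-s}$. Summing over large $s$ gives $h_n=O_P(n^{-1/2})$.

For a displacement $h=(h^1,\dots,h^K)$, define the remainder
$$m_h=\ell_{C+h}-\ell_C-\sum_j\big[\langle g_j,h^j\rangle+\chi_j\,\varphi(\|h^j\|)\big].$$
It is Lipschitz in $h$ near zero. Also $m_h(x)=o(\|h\|)$ whenever $x$ has a unique nearest center, including when $x$ is itself a center. By A3 and E3, $\sqrt n\,\mathbb G_nm_{h_n}=o_P(1)$. Using $\varphi(t)\le\varphi(1)t$ for $t\le1$, we obtain
$$n\big(L_n(C)-L_n(\hat Z_n)\big)\le-\kappa n\|h_n\|^2+M\sqrt n\|h_n\|\,\|\mathbb G_n\psi\|+o_P(1)\le\frac{M^2}{4\kappa}\|\mathbb G_n\psi\|^2+o_P(1).$$
On the other hand, $L_n(C)=L_n(C')$ and $\hat Z_n$ is a global minimizer. By Lemma 6.3(a), the left side is therefore at least $\|\mathbb G_n\psi'\|^2/(2\Lambda)$ with high probability. This contradicts Lemma 6.3(b). ∎

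### 6.4 Proof of stability

*Proof of Theorem 4.1(ii).* First let $K=3$. Let $P$ be the distribution of Theorem 3.1 with all points multiplied by $r_0$, and keep the same names for the scaled points. By Jensen's inequality,
$$L(Z)\ge\varphi\Big(\int\operatorname{dist}(x,Z)\,dP\Big)\ge\varphi(r_0).$$
The tuples $C=(q_1,q_3,q_5)$ and $C'=(q_2,q_4,q_6)$ attain this value, and any tuple attaining it is optimal for $K$-medians. So A3 holds, and the optimal clusterings are exactly $\Pi_1$ and $\Pi_2$.

Both tuples are at distance $r_0$ from every support point, so $b_n:=L_n(C)=L_n(C')$. Each cluster of $\Pi_2$ has at least three points on a circle, and so is not collinear. By (6.3) and (6.4),
$$n\big(b_n-R_n(\Pi_2)\big)=O_P(1). \tag{6.5}$$

Let $\hat p_1,\hat p_2$ be the empirical masses of $V_1,V_2$. Move $q_1$ by a distance $t$ toward the heavier of these two points. Since $\varphi''(r_0)=0$, the empirical cost of their cluster changes by
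$$-\varphi'(r_0)\,|\hat p_1-\hat p_2|\,t+o(t^2),$$
uniformly in the sample. Taking $t=T/\sqrt n$ for a fixed $T$ gives
$$n\big(b_n-R_n(\Pi_1)\big)\ge T\varphi'(r_0)\sqrt n\,|\hat p_1-\hat p_2|-o(1).$$
Here $\varphi'(r_0)>0$, and $\sqrt n(\hat p_1-\hat p_2)$ has a nondegenerate normal limit. As $T$ is arbitrary, the left side tends to infinity in probability. With (6.5), this shows that $R_n(\Pi_1)<R_n(\Pi_2)$ with high probability. Every ERM then returns $\Pi_1$ with high probability, and is stable.

For $K>3$, add $K-3$ atoms of fixed mass, far from each other and from the ten points. The optimal risk is bounded independently of their positions. Hence so is the distance from any support point to its center in an optimal tuple. If the new atoms are far enough apart, each needs a center of its own, which leaves at most three for the ten points. The optimal clusterings are therefore $\Pi_1$ and $\Pi_2$ with these singletons added, again without ties. The singletons contribute nothing to $R_n$, and the comparison is unchanged. ∎

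*Proof of Theorem 4.2.* A finite weighted set has a unique geometric median, unless it is collinear and its medians fill the segment between two of its points. Call a cluster of the latter kind *flat*. Then $\mathcal C(\Pi)$ is a product of points and segments, and $\mathcal F(\Pi)$ is a polytope.

**Claim 2.** *Let $\Pi\ne\Pi'$ be optimal clusterings, and suppose $\mathcal F(\Pi')$ contains a vertex of $\mathcal F(\Pi)$. Then $\Pi$ and $\Pi'$ are induced by twins that share the center of every flat cluster of $\Pi$. Moreover, $\mathcal F(\Pi)\subset\mathcal F(\Pi')$.*

The vertex equals $\ell_C$ for a vertex $C$ of $\mathcal C(\Pi)$, and it equals $\ell_{C'}$ for some $C'\in\mathcal C(\Pi')$. In $C$, the centers of the flat clusters lie in $S$. By T1 and T2, these centers and their clusters are shared. Sliding them along their segments in both tuples keeps the two profiles equal and produces all of $\mathcal F(\Pi)$. This proves the claim.

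Suppose first that $\mathcal F(\Pi')\subsetneq\mathcal F(\Pi)$ for every other optimal $\Pi'$, and fix such a $\Pi'$. By Claim 2, $\mathcal F(\Pi')$ contains no vertex of $\mathcal F(\Pi)$. Evaluating the empirical cost on $\mathcal C(\Pi)$ gives
$$\sqrt n\big(R_n(\Pi)-L^*\big)\le\min_{f\in\mathcal F(\Pi)}\mathbb G_nf.$$
The centers attaining $R_n(\Pi')$ approach $\mathcal C(\Pi')$ in probability, and their population cost is at least $L^*$. Hence
$$\sqrt n\big(R_n(\Pi')-L^*\big)\ge\min_{f\in\mathcal F(\Pi')}\mathbb G_nf-o_P(1).$$
Distinct vertices of $\mathcal F(\Pi)$ have the same mean, so their difference has positive variance. The Gaussian limit of $\mathbb G_n$ is therefore almost surely minimized over $\mathcal F(\Pi)$ at a single point, which is a vertex. Its minimum over the compact subset $\mathcal F(\Pi')$ is strictly larger. Thus $R_n(\Pi)<R_n(\Pi')$ with high probability. There are finitely many $\Pi'$, so every ERM returns $\Pi$ with high probability.

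Conversely, suppose some ERM has $\liminf_n\mathrm{Inst}_n=0$. Lemma 6.2 gives $\Pi$ with $\mathbb P(\hat\Pi_n=\Pi)\to1$ along a subsequence, and $\mathcal F(\Pi')\subset\mathcal F(\Pi)$ for all optimal $\Pi'$. If equality held for some $\Pi'\ne\Pi$, take the twins of Claim 2. Each unshared cluster of $\Pi$ has a unique median, which lies outside $S$ by T1. Such a cluster is not collinear, because a collinear set has one of its own points as a median. So (6.3) is positive definite, and Lemma 6.4 gives a contradiction. All the inclusions are therefore strict. ∎

*Proof of Corollary 4.4.* Let $P$ be the ten-point distribution in the proof of Theorem 4.1(ii). Choose $n_0$ so that for every $n\ge n_0$, with probability greater than $1-\gamma$, the sample contains all ten points and $\Pi_1$ is the unique minimizer of $R_n$.

Multiply the masses in $\Gamma_3\cup\Gamma_4$ by $1+\eta$, with $\eta>0$, and renormalize. The clusters of $\Pi_1$ still satisfy (3.2), so $R(\Pi_1)=\varphi(r_0)$. The cost of $\Pi_2$ at $(q_2,q_4,q_6)$ is also still $\varphi(r_0)$. By Lemma 6.1 applied to $\Gamma_3$, its gradient at $q_2$ is now nonzero, so $R(\Pi_2)<\varphi(r_0)$. For small $\eta$ all other partitions remain worse than both, and $\Pi_2$ is the unique optimal clustering. The probabilities above are continuous in $\eta$, so for small $\eta$ they exceed $1-\gamma$ for all of the finitely many $n\in[n_0,N]$. ∎
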